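# QUASI-CONVEX SCALARIZATION UNDER VARIABLE ORDERING STRUCTURES: RIGIDITY AND CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which variable domination structures the scalarizing functional of Bouza and Tammer is quasi-convex whenever the feasible set is convex. On a whole Banach space of dimension at least two, with closed, convex, pointed domination sets containing the scalarizing ray, only constant structures qualify. We then consider continuous maps on an open convex set $\Omega\subset\mathbb R^m$, $m\ge2$, whose values are closed, convex, pointed cones with nonempty interior. Convex sets dominate convex sets if and only if the weakly minimal points of every convex set form a union of faces. This is equivalent to quasi-convexity on feasible sets when the scalarizing direction lies in all the cones and in the recession cone of $\Omega$. All such structures are generated by reference points and fixed directions if and only if $\Omega$ contains a plane. For $m\ge3$ and arbitrary $\Omega$, we determine those with polyhedral, elliptic or Euclidean Bishop–Phelps cones.

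*Mathematics Subject Classification.* 90C29, 90C26, 52A20.

*Key words and phrases.* Vector optimization, variable domination structure, scalarization, quasi-convexity, Bishop–Phelps cone.

## 1. Introduction

Let $A$ be a convex subset of a Banach space $Y$ ordered by a convex cone $K$. Much of convex vector optimization rests on the convexity of the dominated set $A+K$. It makes the scalarizing functional of [12] convex. By separation, it also shows that the weakly minimal points form a union of faces of $A$. Facial structure of this kind underlies simplex methods for linear problems [21].

Under a variable domination structure, $a$ is at least as good as $y$ if $y-a\in K(y)$, where $K$ is a set-valued map; see [5, 8–10]. For this model, Bouza and Tammer [3] introduced the functional

$$\psi_A(y,r):=\inf\{t\in\mathbb R:\ y+tr\in A+K(y)\}.$$

They prove its convexity in $y$ when $A$ and the graph of $K$ are convex [3, Proposition 3.13(i)]. They also observe that a cone-valued map with convex graph is constant [3, Remark 3.14]; compare [8].

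This rules out one sufficient condition, but leaves the property itself undecided. In fact, the numerical example of the same paper [3, Example 5.8] uses the non-constant map

$$K(y)=\{k\in\mathbb R^2:\ k_1\ge0,\ y_2k_1\le y_1k_2\}.\tag{1.1}$$

We will see that, for this map and $r=(0,1)$, the functional $\psi_A(\cdot,r)$ is quasi-convex on $A$ for every convex subset $A$ of the half-plane $y_1>0$. So we ask: *which domination structures have a quasi-convex scalarization for every convex feasible set?*

The answer depends on the domain of $K$. On a whole Banach space of dimension at least two, $K$ must be constant if its values are closed, convex, pointed sets containing $\mathbb R_+r$ (Theorem 3.2). No continuity is needed for this.

Now let $K$ be continuous on an open convex set $\Omega\subset\mathbb R^m$, $m\ge2$, with closed, convex, pointed cones with nonempty interior as values. We say that $K$ *preserves convexity* if every convex subset of $\Omega$ dominates a convex subset of $\Omega$. We prove the following.

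- Preserving convexity is equivalent to the facial structure of weakly minimal sets, and to a condition on the dual cones. It is equivalent to quasi-convexity of $\psi_A(\cdot,r)$ on $A$ for all convex $A\subset\Omega$, provided $r\neq0$ lies in all the cones and $\Omega+\mathbb R_+r\subset\Omega$ (Theorem 3.6).
- Cones generated by ideal points, anti-ideal points and fixed directions preserve convexity. There are no other examples if and only if $\Omega$ contains a plane (Theorem 4.1).
- If $m\ge3$, there are locally no other polyhedral examples (Theorem 4.2). The simplicial ones are the Pareto orders of linear-fractional criteria with a common denominator (Corollary 4.3).
- If $m\ge3$, each elliptic example comes from one quadratic form (Theorem 5.2). Among Bishop–Phelps structures given by continuously varying functionals of dual norm greater than one, the non-constant Euclidean examples are the visual cones of a ball and their negatives. The norms $\|\cdot\|_s$, $s\ne2$, admit only constant ones (Theorem 5.4).

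We know of no earlier classification of these structures, but several ingredients have precedents. Preserving convexity is a quasi-convexity property of $y\mapsto y-K(y)$, of the kind studied for set-valued maps in [16]. Engau [10] builds variable cones from an ideal point. Orders given by the visual cones of a convex set appear in timelike Funk and Hilbert geometry [4, 17], where that set is given in advance; here we have to produce it. Our dual condition is an analogue of betweenness [7], and linear-fractional criteria appear in weighted utility theory [6, 13]. Describing a family of convex sets by one auxiliary convex set is reminiscent of [11]. Finally, polytopes and quadrics can be recognized among convex sets by their sections [2, 14, 15, 19]. The set that we cut is not assumed to be convex, and in the elliptic case it need not be.

Section 2 contains the solution concepts and the basic examples. Quasi-convexity is characterized in Section 3. Section 4 treats representation by reference points, and Section 5 elliptic and Bishop–Phelps cones.

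We close with some notation. In $\mathbb R^m$, the scalar product is $p\cdot y$ and the Euclidean norm is $\|\cdot\|$. A set $C$ is *pointed* if $C\cap(-C)=\{0\}$. The dual of a cone $C$ is $C^*:=\{p:p\cdot k\ge0\text{ for all }k\in C\}$, and $K^*(y):=K(y)^*$. A *plane* is a two-dimensional affine subspace.

A quadratic form $q$ on a space of dimension $n\ge2$ is *Lorentzian* if it has one positive and $n-1$ negative eigenvalues. Then $\{q\ge0\}$ is the union of two opposite convex cones, the *nappes* of $q$, and it determines $q$ up to a positive factor. Such cones are called *elliptic*. Their duals are elliptic as well.

## 2. Solution concepts and reference structures

Except in Subsection 3.1, we work under the following assumption. Its conditions on $K$ are those of [3, Proposition 4.2].

**(S)** $\Omega\subset\mathbb R^m$, $m\ge2$, is nonempty, open and convex. The map $K:\Omega\rightrightarrows\mathbb R^m$ is closed and Berge-lower semi-continuous. Its values are closed, convex, pointed cones with nonempty interior.

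We use three consequences, concerning subsets of $\Omega\times\mathbb R^m$.

- (C1) $\{(y,k):k\in\operatorname{int}K(y)\}$ is open.
- (C2) $\{(y,p):p\in\operatorname{int}K^*(y)\}$ is open.
- (C3) $\{(y,p):p\in K^*(y)\}$ is closed.

Property (C1) is [3, Lemma 3.12], and (C3) is immediate from lower semi-continuity. Property (C2) follows from closedness, because $p\in\operatorname{int}K^*(y)$ means that $p$ is positive on the unit vectors of $K(y)$.

**Definition 2.1.** For $A\subset\Omega$, the **dominated set** and the **set of weakly minimal points** are

$$D(A):=\{y\in\Omega:y\in A+K(y)\},$$

$$\operatorname{WMin}(A,K(\cdot)):=\{y\in A:A\cap(y-\operatorname{int}K(y))=\emptyset\}.$$

The map $K$ **preserves convexity** if $D(A)$ is convex for every convex $A\subset\Omega$.

It suffices to test segments, since any two points of $D(A)$ are dominated by the endpoints of a segment in $A$.

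**Definition 2.2.** The map $K$ is a **reference structure** on a nonempty open set $U\subset\Omega$ if there is a closed convex cone $M\subset\mathbb R^m\times\mathbb R$ such that

$$K(y)=\{k+\lambda y:(k,\lambda)\in M\}\qquad(y\in U).$$

An element $(-b,1)\in M$ makes $b$ an ideal point: moving towards $b$ is an improvement. An element $(b,-1)$ makes $b$ an anti-ideal point, and $(k,0)$ gives a fixed direction.

**Example 2.3.** Let $B$ be a convex body disjoint from $\Omega$. Its visual cones $\mathbb R_+(B-y)$ form a reference structure, and so do their negatives. On $\{y_1>0\}$, the map (1.1) is the reference structure $\operatorname{cone}\{y,(0,1)\}$. It has the ideal point $0$ and one fixed direction.

Reference structures are easier to recognize from their duals.

**Lemma 2.4.** *The map $K$ is a reference structure on $U$ if and only if there is a closed convex cone $N\subset\mathbb R^{m+1}$ with*

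$$K^*(y)=\{p:(p,p\cdot y)\in N\}\qquad(y\in U).\tag{2.1}$$

*Proof.* Given $M$, take $N=M^*$.

Conversely, the map $(y,p)\mapsto(p,p\cdot y)$ is open where $p\ne0$. By (C2), the range of $T_yp:=(p,p\cdot y)$ therefore meets $\operatorname{int}N$. Under this condition, $(T_y^{-1}N)^*=T_y^{\top}N^*$ [18, Corollary 16.3.2]. Hence $M=N^*$ works. □

## 3. Quasi-convexity of the scalarizing functional

We first show that nothing variable survives on the whole space. Then we characterize quasi-convexity on a convex domain.

### 3.1. Structures on the whole space

The following lemma will also be used in Section 4.

**Lemma 3.1.** *Let $E\subset\mathbb R^n$ be nonempty and invariant under positive scalars, with $E\subset\operatorname{cl}\operatorname{int}E$. Let $\pi$ be a linear map on $\mathbb R^n$ of rank at least two. Suppose that $e+e'\in E$ whenever $e,e'\in E$ and $\pi e,\pi e'$ are linearly independent. Then $\operatorname{cl}E$ is a convex cone, and $E$ contains every $e\in\operatorname{int}\operatorname{cl}E$ with $\pi e\ne0$.*

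*Proof.* Pairs with independent images are dense in $\operatorname{int}E\times\operatorname{int}E$. So $\operatorname{cl}E$ is closed under addition.

For $e$ as in the statement, both $\operatorname{int}E$ and $e-\operatorname{int}E$ are open and dense near $e/2$. Their intersection contains some $e'$ with $\pi e'\notin\mathbb R\pi e$. Then $e=e'+(e-e')\in E$. □

**Theorem 3.2.** *Let $Y$ be a Banach space with $\dim Y\ge2$, and let $r\in Y\setminus\{0\}$. Let $K:Y\rightrightarrows Y$ have closed, convex, pointed values containing $\mathbb R_+r$. If $\psi_A(\cdot,r)$ is quasi-convex on $Y$ for every segment $A$, then $K$ is constant.*

*Proof.* Define $D(A)$ with $\Omega=Y$. For a segment $A$, the set $A+K(y)$ is closed and stable under adding $\mathbb R_+r$. Hence $D(A)=\{y:\psi_A(y,r)\le0\}$. It follows that $D(A)$ is convex for every convex $A$.

This property persists when $Y$ and the values of $K$ are intersected with a subspace containing $r$. A witness $k\in K(z)\setminus K(y)$ of non-constancy involves only three vectors. So we may assume $Y=\mathbb R^n$ with $n\ge2$.

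Let $\sigma_y$ be the support function of $K(y)$, and put

$$h(y,p):=p\cdot y-\sigma_y(p)=\inf\{p\cdot a:a\in y-K(y)\}\le p\cdot y.$$

Since $K(y)$ contains no line, $\operatorname{dom}\sigma_y$ has nonempty interior. The function $\sigma_y$ is continuous on this interior, and its other finite values are limits along segments from the interior.

We claim that

$$p\cdot y<p\cdot z\ \Longrightarrow\ h(y,p)\le h(z,p).\tag{3.1}$$

Indeed, for $t>h(z,p)$, the set $D(\{a:p\cdot a<t\})=\{x:h(x,p)<t\}$ is convex. It contains $z$ and all sufficiently distant points of the ray from $z$ through $y$. So it contains $y$.

Now define

$$E:=\{(p,c,t):\ p\cdot y<c\text{ and }t<h(y,p)\text{ for some }y\}.$$

By the continuity properties of $\sigma_y$, we have $E\subset\operatorname{cl}\operatorname{int}E$. Let $(p,c,t),(p',c',t')\in E$ have witnesses $y,y'$, with $p,p'$ independent. Choose $z$ such that $p\cdot y<p\cdot z<c$ and $p'\cdot y'<p'\cdot z<c'$. By (3.1),

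$$h(z,p+p')\ge h(z,p)+h(z,p')>t+t'.$$

Thus Lemma 3.1 applies with $\pi(p,c,t)=p$.

Consider any inequality $p\cdot b+\lambda c\ge\mu t$ valid on $E$. Then $\mu\ge0$, and $p\cdot(b+\lambda y)\ge\mu h(y,p)$ for $p\in\operatorname{dom}\sigma_y$. Adding $p\cdot y\ge h(y,p)$ and using separation, we obtain

$$\frac{(\mu-\lambda)y-b}{\mu+1}\in K(y)\qquad\text{for all }y.$$

If $\lambda\ne\mu$, the left side equals $-r$ for some $y$, contradicting pointedness. Hence $\lambda=\mu$, and $\operatorname{cl}E$ is invariant under translation by $\mathbb R(0,1,1)$.

Let $y,z\in Y$, $0\ne p\in\operatorname{int}\operatorname{dom}\sigma_y$ and $\varepsilon>0$. The point $(p,\,p\cdot y+\varepsilon,\,h(y,p)-\varepsilon)$ is interior to $E$. Translating it and applying Lemma 3.1 gives

$$(p,\ p\cdot z,\ p\cdot z-\sigma_y(p)-2\varepsilon)\in E.$$

By (3.1), $\sigma_z(p)<\sigma_y(p)+2\varepsilon$. Let $\varepsilon\to0$ and pass to limits along segments, using the lower semi-continuity of $\sigma_z$. This gives $\sigma_z\le\sigma_y$ everywhere. By symmetry, $K(z)=K(y)$. □

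Segments cannot be replaced by points in this theorem.

**Example 3.3.** On $\mathbb R^2$, let $K(y)=\{k:k_2\ge|k_1|+y_1k_1\}$ and $r=(0,1)$. Then

$$\psi_{\{a\}}(y,r)=|y_1-a_1|+y_1(y_1-a_1)+a_2-y_2$$

is convex in $y$ for every $a$, although $K$ is not constant.

### 3.2. Structures on a convex domain

From now on, (S) holds. Convexity of the functional remains too strong a requirement, however small the domain.

**Proposition 3.4.** *Let $r\ne0$ belong to every $K(y)$. If $\psi_A(\cdot,r)$ is convex on $A$ for every polytope $A\subset\Omega$, then $K$ is constant.*

*Proof.* Fix $p$ with $p\cdot r=1$, and suppose $p\in K^*(y_0)$. Choose a polytope $P\subset\Omega$ and $c<p\cdot y_0$ such that $y_0$ and $y_0+(c-p\cdot y_0)r$ lie in $\operatorname{int}P$. Put $A=\{a\in P:p\cdot a\ge c\}$. By boundedness and pointedness, $\psi_A(\cdot,r)$ is finite on $A$.

For $y$ in a small ball around $y_0$, we have

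$$\psi_A(y,r)+p\cdot y\le c,$$

with equality exactly when $p\in K^*(y)$. Indeed, if $k\in K(y)$ is small and $p\cdot k<0$, then $y+(c-p\cdot y+p\cdot k)r-k\in A$.

A convex function on a ball that attains its maximum at the center is constant. So $\{y:p\in K^*(y)\}$ is open. It is also closed, by (C3). Hence $K^*(y)\cap\{p:p\cdot r>0\}$, which is dense in $K^*(y)$, does not depend on $y$. □

Quasi-convexity is governed by the following *hyperplane condition*.

**(H)** If $y,z\in\Omega$, $p\in K^*(y)$ and $p\cdot z=p\cdot y$, then $p\in K^*(z)$.

**Lemma 3.5.** *Assume* (H), *and let $y,z\in\Omega$.*

(i) *If $k\in\operatorname{int}K(y)$, then $k\in\operatorname{int}K(w)$ for all $w\in\Omega\cap(y+\mathbb Rk)$.*

(ii) *If the open ball of radius $\rho$ around $y$ lies in $\Omega$, then*

$$\operatorname{dist}(k,K(z))\le\|k\|\,\|y-z\|/\rho\qquad(k\in K(y)).$$

*Proof.* (i) If $\mathbb Rk$ missed $\operatorname{int}K(w)$, some $p\in K^*(w)\setminus\{0\}$ would vanish on $k$. By (H), $p\in K^*(y)$, contradicting $k\in\operatorname{int}K(y)$. So the interval $\Omega\cap(y+\mathbb Rk)$ is covered by the two disjoint sets $\{w:\pm k\in\operatorname{int}K(w)\}$. They are open by (C1), and connectedness gives the claim.

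(ii) We may assume $k\in\operatorname{int}K(y)$. The distance is the supremum of $-p\cdot k$ over $p\in K^*(z)$ with $\|p\|\le1$. For such a $p$ with $p\cdot k<0$, take $w=y+tk$ with $p\cdot w=p\cdot z$. By (H) and (i), $w\notin\Omega$. Hence

$$\rho\le|t|\,\|k\|\le\frac{\|y-z\|\,\|k\|}{|p\cdot k|}.\qquad\square$$

**Theorem 3.6.** *The following are equivalent.*

(a) *$K$ preserves convexity.*

(b) *$K$ satisfies* (H).

(c) *For every convex $A\subset\Omega$, the set $\operatorname{WMin}(A,K(\cdot))$ is a union of faces of $A$.*

*If $r\ne0$ belongs to every $K(y)$ and $\Omega+\mathbb R_+r\subset\Omega$, they are also equivalent to:*

(d) *For every convex $A\subset\Omega$, the functional $\psi_A(\cdot,r)$ is quasi-convex on $A$.*

*In* (c) *and* (d) *it suffices to consider polytopes.*

*Proof.* (b)⇒(a). Let $y_i\in a_i+K(y_i)$ with $a_i,y_i\in\Omega$, $i=0,1$. Suppose that some $y\in[y_0,y_1]$ lies outside $[a_0,a_1]+K(y)$. Separation gives $p\in K^*(y)$ with $p\cdot a_i>p\cdot y$ for both $i$. We may assume $p\cdot y_0\le p\cdot y$.

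Choose $a\in\Omega$ near $a_0$ with $k:=y_0-a\in\operatorname{int}K(y_0)$ and $p\cdot a>p\cdot y$. Then $p\cdot k<0$, and some $w\in[y_0,a]$ satisfies $p\cdot w=p\cdot y$. But $p\in K^*(w)$ by (H), and $k\in K(w)$ by Lemma 3.5(i). This is a contradiction.

(a)⇒(d). We have $\psi_A(\cdot,r)\le0$ on $A$. For $t\le0$,

$$\{y\in A:\psi_A(y,r)<t\}=\bigcup_{s<t}\big(A\cap D(A-sr)\big).$$

Here $A-sr\subset\Omega$, so this is an increasing union of convex sets.

(a)⇒(b) and (d)⇒(b). Suppose that $p\in K^*(y)\setminus K^*(z)$ and $p\cdot z=p\cdot y$. There is $a\in\Omega$ with $z-a\in\operatorname{int}K(z)$ and $p\cdot a>p\cdot y$. By (C1), we can perturb $p$ and $z$, keeping these relations, so that $p\in\operatorname{int}K^*(y)$. Let $r$ be the given vector in case (d), and any nonzero vector of $K(y)$ in case (a). Then $p\cdot r>0$.

Fix $\delta>0$ with $y+\delta(y-z)\in\Omega$. For small $\varepsilon>0$, put

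$$z':=z-\varepsilon r,\qquad w:=y+\delta(y-z'),\qquad S:=[a,w].$$

Then $z',w\in D(S)$ and $y\in[z',w]$. However, $y\notin D(S)$, because $p\cdot x>p\cdot y$ for all $x\in S$. So (a) fails.

Moreover, the polytope $A:=\operatorname{conv}(\{z',w\}\cup(S-2\varepsilon r))$ lies in $\Omega$, and $\psi_A(\cdot,r)\le-2\varepsilon$ at $z'$ and $w$. Since $\min_{x\in A}p\cdot x>p\cdot y-2\varepsilon\,p\cdot r$, we have $\psi_A(y,r)>-2\varepsilon$. So (d) fails.

(b)⇒(c). By separation, $y\in A$ is weakly minimal if and only if it minimizes some $p\in K^*(y)\setminus\{0\}$ over $A$. By (H), every minimizer of this $p$ is then weakly minimal.

(c)⇒(b). Let $0\ne p\in K^*(y)$ and $p\cdot z=p\cdot y$. Choose an $m$-dimensional polytope $A\subset\Omega$ with a facet that has inner normal $p$ and contains $y,z$ in its relative interior. The point $y$ is weakly minimal, hence so is $z$. The only nonzero functionals minimized over $A$ at $z$ are the positive multiples of $p$. So $p\in K^*(z)$. □

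**Remark 3.7.** By (2.1), reference structures on $\Omega$ satisfy (H). This proves the assertion about (1.1). Since hyperplane sections of $\Omega$ are connected, (H) is a local condition. It is also unchanged when $K$ is replaced by $-K$.

## 4. Representation by reference points

We now decide on which domains reference structures are the only examples.

**Theorem 4.1.**

(i) *If $\Omega$ contains a plane, then $K$ preserves convexity if and only if it is a reference structure on $\Omega$.*

(ii) *If $\Omega$ contains no plane, there is a map satisfying* (S), *with elliptic values, that preserves convexity but is not a reference structure on any open subset of $\Omega$.*

*Proof.* (i) By Remark 3.7, only necessity remains. There is a two-dimensional subspace $L$ with $\Omega+L=\Omega$. Put

$$E:=\{(p,p\cdot y):y\in\Omega,\ p\in K^*(y)\},\qquad\pi(p,c):=p|_L.$$

By (C2), $E\subset\operatorname{cl}\operatorname{int}E$. If $(p,c),(p',c')\in E$ have independent images, some $w\in\Omega$ satisfies $p\cdot w=c$ and $p'\cdot w=c'$. By (H), $p,p'\in K^*(w)$, so the sum belongs to $E$. By Lemma 3.1, $N:=\operatorname{cl}E$ is a convex cone.

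Suppose that $y\in\Omega$, $p\ne0$, and $(p,p\cdot y)$ is a limit of points $(p_n,c_n)\in E$. Choose $y_n\to y$ with $p_n\cdot y_n=c_n$. Then $p_n\in K^*(y_n)$ by (H), and $p\in K^*(y)$ by (C3). This proves (2.1).

(ii) The affine functions that are nonnegative on $\Omega$ form the dual cone of $\operatorname{cl}\mathbb R_+(\Omega\times\{1\})$. The latter cone has a lineality space of dimension at most one, so its dual has dimension at least $m$. Take $u_1$ in the relative interior of the dual, and small $u_2,\dots,u_m$ in its span, all linearly independent. Then

$$u_1>(u_2^2+\dots+u_m^2)^{1/2}\quad\text{on }\Omega.\tag{4.1}$$

Complete these functions to a basis $u_0,\dots,u_m$ of the affine functions. Identify $(p,c)$ with the function $x\mapsto p\cdot x-c=\sum_i\alpha_iu_i(x)$, and put

$$Q:=\alpha_0^2+\alpha_1^2-\alpha_2^2-\dots-\alpha_m^2.$$

In the coordinates $\alpha$, the hyperplane $H_y:=\{(p,c):c=p\cdot y\}$ is the $Q$-orthogonal complement of $(u_0,u_1,-u_2,\dots,-u_m)(y)$. By (4.1), $Q$ is positive on this vector, so $Q|_{H_y}$ is Lorentzian. Also by (4.1), $\alpha_0$ has no zero on $\{Q\ge0\}\cap H_y\setminus\{0\}$. Therefore

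$$K^*(y):=\{p:\ Q(p,p\cdot y)\ge0,\ \alpha_0(p,p\cdot y)\ge0\}$$

is an elliptic cone depending continuously on $y$. Its dual $K(y)$ defines a map satisfying (S) and (H).

Suppose that (2.1) holds on $U$. Then $N$ coincides with $\{Q\ge0,\ \alpha_0\ge0\}$ on the open set $W:=\bigcup_{y\in U}H_y\setminus\{0\}$. Take $\alpha\in W$ with $Q(\alpha)=0$ and $\alpha_0>0$. It is a boundary point of $N$.

For $\beta:=(-\alpha_1,\alpha_0,0,\dots,0)$, we have $Q(\alpha\pm\varepsilon\beta)=\varepsilon^2(\alpha_0^2+\alpha_1^2)>0$. Thus $\alpha\pm\varepsilon\beta\in\operatorname{int}N$ for small $\varepsilon>0$. This contradicts the convexity of $N$. □

For $m\ge3$, examples as in (ii) cannot be polyhedral. To prove this we use two published results.

- *Alberti's theorem* [1]: the singular part of the derivative of a vector-valued $BV_{\rm loc}$ function has, almost everywhere with respect to its total variation, a density of rank one.
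- *The Tietze–Nakajima theorem* [20, Theorem 4.4]: a closed connected subset of $\mathbb R^n$ is convex if each of its points has a neighborhood meeting it in a convex set.

**Theorem 4.2.** *Let $m\ge3$, and let every $K(y)$ be polyhedral.*

(i) *$K$ preserves convexity if and only if it is a reference structure near every point of $\Omega$.*

(ii) *If $K$ preserves convexity and every $K(y)$ has exactly $n$ extreme rays, there are fixed $k_i\in\mathbb R^m$ and $\lambda_i\in\mathbb R$ such that*

$$K(y)=\operatorname{cone}\{k_1+\lambda_1y,\dots,k_n+\lambda_ny\}\qquad(y\in\Omega).\tag{4.2}$$

*Proof.* (i) Sufficiency follows from Remark 3.7. For necessity, fix a point of $\Omega$. After an affine change of coordinates, this point is $0$, and the last unit vector lies in both $\operatorname{int}K(y)$ and $\operatorname{int}K^*(y)$ for all $y$ in a cylinder

$$Z=\{(x,\tau)\in\mathbb R^{m-1}\times\mathbb R:\|x\|<\eta,\ |\tau|<\eta\}\subset\Omega.$$

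For $y\in Z$, the set $P(y):=\{q:(q,1)\in K^*(y)\}$ is a polytope. It contains $0$ in its interior and depends continuously on $y$. Put

$$\Gamma:=\{(q,c):|c|<\eta,\ q\in P(0,c)\}.$$

If $(x,\tau)\in Z$ and $|q\cdot x+\tau|<\eta$, then (H) gives

$$q\in P(x,\tau)\iff(q,\ q\cdot x+\tau)\in\Gamma.\tag{4.3}$$

We show that $\Gamma$ is convex near each point $(q_0,c_0)$ with $|c_0|<\eta$ and $q_0\in\partial P(0,c_0)$. Write $q=\xi-sq_0$ with $\xi\perp q_0$. Near this point, $\Gamma$ is the epigraph of the continuous function

$$\varphi(\xi,c):=\min\{s:\xi-sq_0\in P(0,c)\},$$

defined on a small ball $B$ around $(0,c_0)$.

Let $V$ be the set of directions $v=(\dot\xi,\dot c)$ with $|\dot c|<\theta\|\dot\xi\|$, where $\theta>0$. It is open, and it is nonempty because $m\ge3$. On a line meeting $B$ with direction $v\in V$, we have $c=\xi\cdot x+\tau$, where $x=\dot c\,\dot\xi/\|\dot\xi\|^2\perp q_0$ and $\tau$ is constant. If $B$ and $\theta$ are small, $(x,\tau)$ is close to $(0,c_0)$. By (4.3), on this line

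$$\varphi(\xi,c)=\min\{s:\xi-sq_0\in P(x,\tau)\}.\tag{4.4}$$

So $\varphi$ is convex and piecewise affine on all these lines. In particular, it is locally Lipschitz.

For $v\in V$, the distribution $\partial_v^2\varphi$ is therefore a nonnegative measure. By Fubini's theorem, it is concentrated on the Borel set where the two one-sided derivatives in direction $v$ differ. This set meets each line of direction $v$ in finitely many points, so it is Lebesgue null.

The matrices $vv^\top$, $v\in V$, span the symmetric matrices. Hence the Hessian of $\varphi$ is a singular matrix-valued measure, and $\nabla\varphi\in BV_{\rm loc}$. By Alberti's theorem and symmetry, the density of the Hessian has the form $\pm\omega\omega^\top$ almost everywhere. Testing with a basis contained in $V$ shows that the sign is positive. Thus $\varphi$ is convex.

By the Tietze–Nakajima theorem, the compact connected set $\Gamma':=\Gamma\cap\{|c|\le\eta/2\}$ is convex. For $y=(x,\tau)$ near $0$, every $q\in P(y)$ satisfies $|q\cdot x+\tau|\le\eta/2$. So (4.3) gives (2.1) near $0$, with

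$$N=\mathbb R_+\{((q,1),c):(q,c)\in\Gamma'\}.$$

(ii) Keep these coordinates, and let $(v_i(y),1)$, $i=1,\dots,n$, generate $K(y)$. Every vertex of a limit of polytopes is a limit of vertices. Since $n$ is fixed, we can number the generators so that $v_i(y)\to v_i(0)$ as $y\to0$.

Take $c_0=0$ and $q_0$ in the relative interior of the $i$-th facet of $P(0)$. For $y$ near $0$, the polytope $P(y)$ is described in a fixed neighborhood of $q_0$ by its $i$-th inequality alone. For small $B$ and $\theta$, the function (4.4) is then affine on each of our lines. Hence the Hessian of $\varphi$ vanishes.

Near $(q_0,0)$, the set $\Gamma$ is therefore a half-space $\{(q,1)\cdot k_i+\lambda_ic\ge0\}$. By (4.3), $k_i+\lambda_iy$ is a positive multiple of $(v_i(y),1)$ for $y$ near $0$. This proves (4.2) locally.

Suppose that $k+\lambda y$ and $k'+\lambda'y$ are nonzero and positively proportional on an open set. Expanding their exterior product gives $k\wedge k'=0$ and $\lambda'k=\lambda k'$. So $(k,\lambda)$ and $(k',\lambda')$ are positively proportional. The set of $n$ rays $\mathbb R_+(k_i,\lambda_i)$ is thus locally constant on $\Omega$, hence constant. □

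**Corollary 4.3.** *Let $m\ge3$, and let every $K(y)$ be simplicial. Then $K$ preserves convexity if and only if there is a basis $u_0,\dots,u_m$ of the affine functions, with $u_0>0$ on $\Omega$, such that for $y,z\in\Omega$*

$$y-z\in K(y)\iff\frac{u_i(z)}{u_0(z)}\le\frac{u_i(y)}{u_0(y)}\quad(i=1,\dots,m).$$

*Proof.* Assume (4.2) with $n=m$, and put $\mu_i=(k_i,\lambda_i)$. The map $(k,\lambda)\mapsto k+\lambda y$ has kernel $\mathbb R(-y,1)$. So $(-y,1),\mu_1,\dots,\mu_m$ is a basis for every $y\in\Omega$. Fix $\mu_0=(-y_0,1)$ with $y_0\in\Omega$, and define the $u_i$ by

$$(-y,1)=u_0(y)\mu_0-\sum_{i=1}^m u_i(y)\mu_i.$$

Then $u_0$ has no zero on $\Omega$, and $u_0(y_0)=1$. Applying the map above to $(-z,1)-\frac{u_0(z)}{u_0(y)}(-y,1)$ gives

$$y-z=u_0(z)\sum_{i=1}^m\Big(\frac{u_i(y)}{u_0(y)}-\frac{u_i(z)}{u_0(z)}\Big)(k_i+\lambda_iy).$$

This proves necessity. Conversely, given the $u_i$, the first identity defines a basis $\mu_0,\dots,\mu_m$, and the second yields (4.2). □

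## 5. Elliptic and Bishop–Phelps cones

We turn to curved cones, beginning with an elementary criterion for ellipticity.

**Lemma 5.1.** *Let $C\subset\mathbb R^m$ be a closed, convex, pointed cone with nonempty interior. If a nonzero quadratic form $q$ vanishes on $\partial C$, then $q$ or $-q$ is Lorentzian and has $C$ as a nappe.*

*Proof.* After changing the sign of $q$ if necessary, take $d\in\operatorname{int}C$ with $q(d)>0$. Every two-dimensional subspace containing $d$ meets $C$ in a sector with two independent edges, on which $q$ vanishes. So $q$ is Lorentzian on that subspace, and the sector is a nappe. Hence $q$ is negative definite on the $q$-orthogonal complement of $d$, and the claim follows. □

The next proof adapts the classical method of fitting a quadric through a few sections; compare [2, 19].

**Theorem 5.2.** *Let $m\ge3$, and let every $K(y)$ be elliptic. Then $K$ preserves convexity if and only if there is a quadratic form $Q$ on $\mathbb R^{m+1}$ such that*

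$$K^*(y)\cup(-K^*(y))=\{p:Q(p,p\cdot y)\ge0\}\qquad(y\in\Omega).\tag{5.1}$$

*Proof.* Assume (5.1), and let $0\ne p\in K^*(y)$. The connected set $\{z\in\Omega:p\cdot z=p\cdot y\}$ is covered by the two disjoint closed sets $\{z:\pm p\in K^*(z)\}$. This gives (H).

Conversely, assume (H). Fix $\bar y\in\Omega$ and $\bar p\in\operatorname{int}K^*(\bar y)$. By (C2), there are neighborhoods $U$ of $\bar y$ and $P$ of $\bar p$ with $P\subset\operatorname{int}K^*(y)$ for $y\in U$. Since $m\ge3$, we can choose $y_1,y_2,y_3\in U\cap(\bar y+\bar p^\perp)$ so that no three of $\bar y,y_1,y_2,y_3$ are collinear. Let $y_4$ be any point sufficiently near $\bar y$. Then any three of $y_1,\dots,y_4$ are affinely independent and lie in a hyperplane with normal in $P$.

On $H_j:=\{(p,p\cdot y_j):p\in\mathbb R^m\}$, let $q_j$ be a Lorentzian form having the copy of $K^*(y_j)$ as a nappe. Any three of the $H_j$ share a vector on which their three forms are positive. In particular, $q_i$ and $q_j$ are Lorentzian on $H_i\cap H_j$. By (H), they have the same nappes there, so they are positively proportional there.

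Scale each $q_j$ to agree with $q_1$ on $H_1\cap H_j$. Evaluation at the common vector in $H_1\cap H_i\cap H_j$ shows that $q_i=q_j$ on $H_i\cap H_j$ for all $i,j$.

Choose coordinates in which $H_1,H_2,H_3$ are coordinate hyperplanes. Every quadratic monomial omits one of the three corresponding variables. So the compatible forms $q_1,q_2,q_3$ extend to a unique form $Q$ on $\mathbb R^{m+1}$. The form $Q|_{H_4}-q_4$ vanishes on three distinct hyperplanes of $H_4$, hence is zero. Thus (5.1) holds near $\bar y$.

Applied inside any open set, this construction shows that a form satisfying (5.1) there is unique up to a positive factor. Since $\Omega$ is connected, one form works everywhere. □

**Remark 5.3.** Since $Q$ is Lorentzian on a hyperplane, its numbers of positive and negative eigenvalues are $(1,m)$, $(1,m-1)$ or $(2,m-1)$. These cases give the light cones of the projective models of de Sitter, Minkowski and anti-de Sitter space. The last was used in Theorem 4.1(ii).

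Finally, we consider Bishop–Phelps structures; see [9] and [3, Remark 5.7].

**Theorem 5.4.** *Let $m\ge3$, and let $\nu$ be a norm on $\mathbb R^m$ with dual norm $\nu_*$. Let $\ell:\Omega\to\mathbb R^m$ be continuous and non-constant, with $\nu_*(\ell(y))>1$ for all $y$. Put*

$$K(y):=\{d:\nu(d)\le\ell(y)\cdot d\}.$$

(i) *If $K$ preserves convexity, then every $K(y)$ is elliptic, and a nonzero polynomial of degree at most two vanishes on a nonempty relatively open part of the unit sphere of $\nu$.*

(ii) *If $\nu=\|\cdot\|_s$ with $1\le s\le\infty$ and $s\ne2$, then $K$ does not preserve convexity.*

(iii) *If $\nu=\|\cdot\|$, then $K$ preserves convexity if and only if*

$$\ell(y)=\pm\frac{y-b}{\sqrt{\|y-b\|^2-R^2}}\tag{5.2}$$

*for a closed ball $B$, with center $b$ and radius $R>0$, disjoint from $\Omega$. In that case $K(y)=\pm\mathbb R_+(y-B)$.*

*Proof.* Assumption (S) holds, and $\operatorname{int}K(y)=\{d:\nu(d)<\ell(y)\cdot d\}$.

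(i) *Step 1: $\ell$ is locally Lipschitz.* Let $y\ne z$ lie in a small ball around $y_0$. Let $\rho$ be a radius as in Lemma 3.5(ii) for all points of this ball. We may assume $\varepsilon:=\|y-z\|/\rho<1/2$.

Take unit vectors $d\in\partial K(y)$ and $p\in K^*(y)$ with $p\cdot d=0$. The lemma gives $\operatorname{dist}(d,K(z))\le\varepsilon$. It also gives $d-2\varepsilon p\notin K(z)$, because this vector has norm less than $2$ and distance $2\varepsilon$ from $K(y)$. Hence

$$\operatorname{dist}(d,\partial K(z))\le2\varepsilon.\tag{5.3}$$

The function $x\mapsto\ell(z)\cdot x-\nu(x)$ vanishes on $\partial K(z)$ and is Lipschitz, uniformly in $z$. Its value at $d$ is $(\ell(z)-\ell(y))\cdot d$, which is therefore $O(\|y-z\|)$, uniformly in $d$. By (5.3), $\partial K(y)$ contains a basis close to a fixed basis in $\partial K(y_0)$. The Lipschitz estimate follows.

*Step 2: the derivative of $\ell$.* Let $\ell$ be differentiable at $y$, and put $T=\ell'(y)^\top$. Let $d\in\partial K(y)$ and $0\ne p\in K^*(y)$ with $p\cdot d=0$. For $v\perp p$ and small $t$, (H) gives $d\notin\operatorname{int}K(y+tv)$. So $t\mapsto\ell(y+tv)\cdot d$ has a maximum at $0$. Differentiating, we obtain

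$$Td\in\mathbb Rp.\tag{5.4}$$

In particular, $d\cdot Td=0$ on $\partial K(y)$. Write $T=T_s+T_a$, with symmetric and skew-symmetric parts. By Lemma 5.1, either $T_s=0$, or $T_s$ is invertible and $K(y)$ is a nappe of the form of $\pm T_s$. In both cases $T_s$ satisfies (5.4). Hence so does $T_a$.

Fix $d_0\in\operatorname{int}K(y)$. The subspace $L:=(T_ad_0)^\perp$ contains $d_0$ and has dimension at least $m-1\ge2$. By pointedness, it is spanned by $L\cap\partial K(y)$. For $d$ in this set, $T_ad\cdot d_0=0$, whereas $p\cdot d_0>0$. So (5.4) forces $T_ad=0$. Thus $T_a$ has rank at most one, and being skew-symmetric, it vanishes.

We have shown that $\ell'(y)$ is symmetric. It is either zero or invertible, and in the latter case $K(y)$ is a nappe of the form of $\pm\ell'(y)$.

*Step 3: all cones are elliptic.* The set of $y$ with elliptic $K(y)$ is closed in $\Omega$: take a limit of normalized forms and use (5.3) and Lemma 5.1. On its open complement, $\ell'=0$ almost everywhere, by Step 2 and Rademacher's theorem. So $\ell$ is locally constant there. If this complement contained a point $y_0$, the set $\{\ell=\ell(y_0)\}$ would be open and closed. Then $\ell$ would be constant.

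*Step 4: the unit sphere.* Since $\ell$ is locally Lipschitz and non-constant, its derivative is nonzero at some point, and hence invertible there. By Brouwer's theorem, $\ell(\Omega)$ contains an open ball $\Lambda$. On $\Lambda$, the map

$$l\mapsto\{d:\nu(d)\le l\cdot d\}^*$$

satisfies (S) and (H) and has elliptic values. Theorem 5.2 gives a form $Q\ne0$ such that $Q(d,1)=0$ whenever $\nu(d)=1=l\cdot d$ for some $l\in\Lambda$. These $d$ form a nonempty relatively open subset of the unit sphere.

(ii) Suppose that $K$ preserves convexity. For $s\in\{1,\infty\}$ the cones are polyhedral, contradicting (i).

Let $1<s<\infty$. By (i), symmetry and analytic continuation, a nonzero polynomial of degree at most two vanishes on the part of the unit sphere in the positive orthant. Fix small positive $d_3,\dots,d_m$ for which this polynomial in $(d_1,d_2)$ is nonzero. After scaling, the strictly concave arc $d_2=(1-d_1^s)^{1/s}$ lies on a conic, which must be nondegenerate. Such a conic has finite nonzero curvature at $(0,1)$. Since $1-d_2\sim d_1^s/s$, this forces $s=2$.

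(iii) Formula (5.2) gives the circular cones $\pm\mathbb R_+(y-B)$, which form reference structures.

Conversely, let $K$ preserve convexity, and take $Q$ from Theorem 5.2. The matrix of $p\mapsto Q(p,p\cdot y)$ is polynomial in $y$. It is a positive multiple of $\ell\ell^\top-(\|\ell\|^2-1)I$, which has the simple eigenvalue $1$ with eigenvector $\ell$, and the further eigenvalue $1-\|\ell\|^2$. So the direction and the length of the continuous map $\ell$ are smooth.

The cone $K(y)$ is a nappe of the form with the invertible matrix $G:=\ell\ell^\top-I$. By Step 2, $\ell'=\mu G$ for a smooth function $\mu\not\equiv0$. Equality of the mixed second derivatives of $\ell$ gives

$$(\partial_k\mu-\mu^2\ell_k)G_{ij}=(\partial_j\mu-\mu^2\ell_j)G_{ik}\qquad\text{for all }i,j,k.$$

The columns of $G$ are independent, so $\nabla\mu=\mu^2\ell$. By uniqueness for this differential equation along segments, $\mu$ has no zero.

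Put $u=-1/\mu$. Then $\nabla u=\ell$, and the Hessian of $u^2/2$ is $\ell\ell^\top-G=I$. Hence $u^2=\|y-b\|^2-\gamma$ and $u\ell=y-b$ for some $b$ and $\gamma$. The inequality $\|\ell\|>1$ gives $\gamma=R^2>0$. Since $u$ has no zero, $B$ misses $\Omega$ and (5.2) holds. □

**Remark 5.5.** In the plane, every cone allowed by (S) is both simplicial and a Euclidean Bishop–Phelps cone. By Theorem 4.1(ii), the assumption $m\ge3$ cannot be dropped from Theorem 4.2, Corollary 4.3 or Theorem 5.4(iii).

## 6. Conclusions

Under (S), with a scalarizing direction common to all cones, convexity of the functional for all convex feasible sets forces a constant structure. Quasi-convexity does not, as the map (1.1) shows. The structures that preserve convexity are exactly those that keep the facial description of weakly minimal points. On domains containing a plane, such as half-spaces in dimension at least three, they are the reference structures.

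The classification of Sections 4 and 5 is finite-dimensional and concerns cones with nonempty interior. On proper subdomains, the corresponding questions in infinite dimensions, and for domination sets that are not cones, remain open.
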